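# Exact Policy Improvement Bounds in Information Time, with Frozen and Refreshed Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-time policy optimization (InfoPPO; Zeng et al., 2026) discounts a state $s$ by $\gamma^{\rho(s)}$ and limits the total-variation change of the policy there to $\alpha\rho(s)$. Its main theorem bounds the surrogate error by $4C\alpha^2/(1-\gamma)^2$, where $C$ bounds the advantage. However, this bound cannot certify any gain once $\alpha\ge(1-\gamma)/2$, and it freezes a clock $\rho$ that training refreshes after every update. We strengthen the theorem in both respects. Under the same hypotheses, we find the optimal penalty for every $\alpha$ and $\gamma$. For verifiable rewards, we determine the exact improvement frontier: the least possible true gain, given the current return, the surrogate gain and the average divergence. This frontier certifies some updates at every radius $\alpha$. We then let the clock move. Updates certified under frozen clocks can drive accuracy from nearly one to nearly zero. One correction term in the surrogate removes this failure and gives a bound for the refreshed entropy clock throughout the original trust region. Its penalty is quadratic in $\alpha$ up to a logarithmic factor, and we prove a matching lower bound.

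## 1 Introduction

Policy improvement bounds say when a gain in a surrogate objective, computed from old rollouts, implies a gain in the true return. For reinforcement learning with verifiable rewards (RLVR), Zeng et al. (2026) prove such a bound when time is measured by an information density $\rho$, in practice the normalized entropy of the policy. Their penalty $4C\alpha^2/(1-\gamma)^2$ grows faster in $\alpha$ than any attainable surrogate gain. At their default $\gamma=0.999$, it certifies no positive gain for $\alpha\ge0.0005$.

A second limitation comes from the clock. The bound evaluates both policies with the old density, whereas the next iteration uses the new one. Zeng et al. control this refresh for one softmax gradient step, at a cost linear in $\alpha$. That cost is of the same order as the gain, so shrinking the step does not remove it.

In this paper we address both limitations. Write $x=\alpha/\log(1/\gamma)$ and $p=x/(1+x)$. The optimal penalty under the original hypotheses is smaller than the original one by a factor of at least $1+\alpha/(1-\gamma)$. For terminal rewards in $[0,R]$ we solve the extremal problem completely for nonnegative surrogate gains. A surrogate gain $G$ at average divergence $D$ forces a strict improvement when $G>p(2-p)RD$. This threshold cannot be lowered, and we give the exact worst-case gain on both sides of it.

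We then extend the theorem to a clock that changes with the policy. The exact frontier survives if the trust region also accounts for the change in discount. With the original trust region and the entropy clock, a corrected surrogate overestimates the return by at most $O(R(x^2+xy))$, where $y$ is proportional to $\alpha$ times a logarithm of the response length. This order is optimal, and without the correction the error can be of order $Ry$. The corrected bound concerns one fixed objective, so its certificates add up across iterations.

## 2 Related Works

**Policy Improvement Bounds.** The closest result is Theorem 4.2 of Zeng et al. (2026), which adapts the coupling argument of Kakade and Langford (2002) and Schulman et al. (2015). For mixture updates with a constant discount, Kakade and Langford already obtain a denominator $1-\gamma(1-\alpha)$. Our Theorem 4.1 proves the corresponding saturation in information time and shows that it is exact. Pirotta et al. (2013), Achiam et al. (2017) and Metelli et al. (2018) refine the constant-discount bound using spans and average divergences. For undiscounted generation, Li et al. (2025) give total-variation and KL bounds, Qi et al. (2026) give a penalty linear in the average total variation, and Mao et al. (2026) use prefix budgets. All of these subtract a penalty from the surrogate. To our knowledge, the exact frontier has not been determined before, even for a constant discount. We find it by identifying an invariant convex set, in the spirit of Burkholder's (1984) method for sharp inequalities.

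**Policy-Dependent Discounts and Dynamics.** White (2017) studies transition-dependent discounts, and Wang et al. (2026) prove soft policy improvement for a fixed state-dependent discount. A change of discount can be viewed as a change of transition model. Metelli et al. (2018) bound the effect of such changes under a uniform contraction factor, which the entropy clock lacks. Performative reinforcement learning (Mandal et al., 2022) studies environments that react to the policy, and our correction term follows the idea of differentiating through that reaction (Izzo et al., 2021). Nota and Thomas (2019) show that a different omitted factor makes the discounted policy gradient non-conservative. Proposition 4.4 exhibits a similar effect for the frozen clock.

## 3 Preliminaries

**Information-Time MDP.** The state space is countable, there are $n\ge2$ actions, and rewards $r(s)$ are bounded. The initial state, or prompt, is random, and transitions may be stochastic. Episodes end after at most $T$ actions. Our bounds do not depend on $T$ unless it is displayed.

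Fix $\gamma\in(0,1)$ and put $\kappa=\log(1/\gamma)$. A *clock* is a function $\rho$ from nonterminal states to $[0,1]$. Define
$$
\theta(s)=\gamma^{\rho(s)},\qquad I_t=\kappa\sum_{j<t}\rho(s_j),\qquad \Gamma_t=e^{-I_t},\qquad \eta_\rho(\pi)=\mathbb E_\pi\sum_t\Gamma_t\,r(s_t).
$$
Let $V$ and $A$ be the value and advantage functions of the current policy $\pi$ under $\rho$, and let $\nu(s)=\mathbb E_\pi\sum_t\Gamma_t\mathbf 1\{s_t=s\}$. Sums over $s$ range over nonterminal states. Rewards are *terminal* if $r$ vanishes at nonterminal states. The *entropy clock* of $\pi$ is $\rho_\pi(s)=\mathcal H(\pi(\cdot|s))/\log n$.

**Policy Optimization.** For a candidate policy $\tilde\pi$, let $\delta(s)=D_{\rm TV}(\pi(\cdot|s),\tilde\pi(\cdot|s))$ and $\bar A(s)=\sum_a\tilde\pi(a|s)A(s,a)$. The surrogate gain and the average divergence are
$$
G=\sum_s\nu(s)\bar A(s),\qquad D=\sum_s\nu(s)\theta(s)\delta(s).
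$$
The surrogate is $L=\eta_\rho(\pi)+G$. The information-time trust region of radius $\alpha>0$ is
$$
\delta(s)\le\alpha\rho(s)\quad\text{for all }s. \tag{1}
$$
With $C=\sup_{s,a}|A(s,a)|$, Theorem 4.2 of Zeng et al. (2026) states that (1) implies
$$
\eta_\rho(\tilde\pi)\ge L-\frac{4C\alpha^2}{(1-\gamma)^2}. \tag{2}
$$
We use their performance difference identity (their Lemma 4.1), which follows by telescoping $\Gamma_tV(s_t)$:
$$
\eta_\rho(\tilde\pi)-\eta_\rho(\pi)=\mathbb E_{\tilde\pi}\sum_t\Gamma_t\bar A(s_t). \tag{3}
$$
Throughout, unless another value of $x$ is specified,
$$
x=\frac\alpha\kappa,\qquad p=\frac{x}{1+x},\qquad \psi=p(2-p)=1-\frac1{(1+x)^2}.
$$

## 4 Methodology

We proceed in four stages. We first find the optimal penalty in (2), and then the exact frontier for verifiable rewards. Next we allow the clock to change with the policy. Finally, we derive an advantage function for which improvement can be certified across iterations.

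### 4.1 The Optimal Penalty on the Information-Time MDP

Two coupled trajectories can separate only once, and they accumulate discount while they stay together. The discounted probability of separation is therefore at most $p<1$. Using this fact gives the best possible form of (2).

**Theorem 4.1 (Optimal Penalty).** Let $\rho_*=\min\{1,1/(2\alpha)\}$ and $M=2C\alpha\rho_*/(1-\gamma^{\rho_*})$. Under (1),
$$
|\eta_\rho(\tilde\pi)-L|\;\le\;2M\min\{p,D\}\;\le\;\frac{4C\alpha^2}{(1-\gamma)\,(\alpha+\log(1/\gamma))}.
$$
For all $\gamma\in(0,1)$ and $\alpha,C>0$, the supremum of $L-\eta_\rho(\tilde\pi)$ over instances satisfying (1) is exactly $2Mp$. For $\alpha\le1/2$, this equals the right-hand side above.

The proof is in Appendix A.1. The upper bound also holds with an infinite horizon whenever (3) does.

The theorem shows that (2) has the right order when $\alpha\lesssim1-\gamma$, so no argument can improve that order under the same hypotheses. For larger $\alpha$, (2) loses the unbounded factor $1+\alpha/(1-\gamma)$.

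### 4.2 The Exact Improvement Frontier

In RLVR the reward is terminal and bounded. A state cannot then have both a high value and a large remaining gain. We use this to obtain a bound that is nonlinear in the surrogate. Write $\eta=\eta_\rho(\pi)$.

**Theorem 4.2 (Improvement Frontier).** Suppose that rewards are terminal and lie in $[0,R]$, and that (1) holds. Let $S=G-\psi RD$. Then $G\le RD\le x(R-\eta)$, and
$$
\eta_\rho(\tilde\pi)-\eta\;\ge\;\mathcal F(\eta,G,D):=\max\left\{\frac{S}{1-p},\ \frac{S}{1+p-p^2},\ -\eta\right\}. \tag{4}
$$
Conversely, fix $\gamma$, $\alpha$ and any triple with $\eta\ge0$ and $0\le G\le RD\le x(R-\eta)$. There is a sequence of instances satisfying (1) whose return, surrogate gain, average divergence and true gain converge to $\eta$, $G$, $D$ and $\mathcal F(\eta,G,D)$. These instances are finite token trees with three tokens and rewards in $\{0,R\}$.

The proof is in Appendix A.2. By the converse, no continuous function of $(\eta,G,D)$ gives a better bound at any feasible point with $G\ge0$.

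Since $\mathcal F\ge S$, the theorem implies
$$
\eta_\rho(\tilde\pi)\;\ge\;L-\psi RD\;\ge\;L-\psi x\,(R-\eta). \tag{5}
$$
The penalty thus shrinks with the remaining shortfall $R-\eta$. Once the surrogate gain covers the penalty, the surplus is multiplied by $1/(1-p)=1+x$.

Because $\psi<1$, the certified range $\psi RD<G\le RD$ is nonempty at every radius. In contrast, $G\le2C\alpha/(1-\gamma)$ always holds, so (2) certifies no positive gain for $\alpha\ge(1-\gamma)/2$. The certified range is narrow for large $x$, and the converse shows that this is unavoidable.

The first inequality in (5) does not require terminal or nonnegative rewards.

**Proposition 4.3.** Suppose that (1) holds and that the value functions of $\pi$ and $\tilde\pi$ under $\rho$ take values in a common interval of length $R$. Then $\eta_\rho(\tilde\pi)\ge L-\psi RD$.

**Other Clocks.** For the ordinary discount $\rho\equiv1$ and $\alpha\le1$, Theorem 4.2, its converse and Proposition 4.3 hold with $x=\gamma\alpha/(1-\gamma)$. In this setting the bounds of Achiam et al. (2017) and Metelli et al. (2018), expressed through $\alpha$, $R$ and $D$, give the penalty $2xRD$. The undiscounted linear bound of Qi et al. (2026) corresponds to $2RD$. Our coefficient satisfies $\psi<\min\{2x,1\}$, and it agrees with $2x$ to leading order as $x\to0$.

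Restricting to the entropy clock changes little. For $n\ge4$, the converse still holds with $x$ replaced by some $x'\in[\gamma x,x]$. These statements are also proved in Appendix A.2.

### 4.3 Refreshing the Information Clock

The preceding results evaluate both policies with one clock. Even optimal bounds of this kind cannot be chained.

**Proposition 4.4.** For all $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$, there is a binary token tree of depth three, with terminal rewards in $\{0,1\}$, and a finite sequence of policies $\pi_0,\dots,\pi_m$ with the following properties.

- Bound (2), with clock $\rho_{\pi_k}$, certifies each update $\pi_k\to\pi_{k+1}$ as a strict improvement.
- The success probability is $1-\epsilon$ under $\pi_0$ and at most $\epsilon$ under $\pi_m$.

The proof is in Appendix A.3. We therefore seek lower bounds on $\eta_{\tilde\rho}(\tilde\pi)$, where $\tilde\rho$ is the new clock. There are two ways to obtain them.

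**A Joint Trust Region.** Regard discounting as an extra action $\dagger$ that stops the episode with zero reward. Define a distribution $m_s$ by $m_s(a)=\theta(s)\pi(a|s)$ and $m_s(\dagger)=1-\theta(s)$. Define $\tilde m_s$ in the same way from $\tilde\pi$ and $\tilde\theta=\gamma^{\tilde\rho}$. Let $\Delta(s)=D_{\rm TV}(m_s,\tilde m_s)$, and put
$$
G'=\sum_s\nu(s)\sum_{a\ne\dagger}\big(\tilde m_s(a)-m_s(a)\big)\,\mathbb E[V(s')\mid s,a],\qquad D'=\sum_s\nu(s)\Delta(s).
$$

**Theorem 4.5.** Suppose that rewards are terminal and lie in $[0,R]$. Suppose also that, for some $x>0$,
$$
\Delta(s)\le x\min\{1-\theta(s),\,1-\tilde\theta(s)\}\quad\text{for all }s. \tag{6}
$$
Then $G'\le RD'\le x(R-\eta)$ and $\eta_{\tilde\rho}(\tilde\pi)-\eta\ge\mathcal F(\eta,G',D')$.

The proof is in Appendix A.2. If $\tilde\rho=\rho$, then $(G',D')=(G,D)$ and (1) implies (6). Theorem 4.5 therefore contains (4), and it is exact by the same examples.

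**The Original Trust Region.** For the entropy clock, (1) does not imply (6) with any $x$, because a small change of policy can multiply a small entropy by a large factor. Instead, we control the clock over whole trajectories. Let $I$ and $\tilde I$ be the sums of $\kappa\rho$ and $\kappa\tilde\rho$ along a complete trajectory. We say that the clock has *drift* $y$ if
$$
|\tilde I-I|\le y\,(1+I)\quad\text{on every trajectory.} \tag{7}
$$
Define the clock correction
$$
K=\kappa\sum_s\nu(s)\,\big(\rho(s)-\tilde\rho(s)\big)\,V(s).
$$
Like $G$, it uses only the old visitation measure and the old value function.

**Theorem 4.6 (Policy Improvement with a Refreshed Clock).** Suppose that rewards are terminal and that (1) holds.

**(a)** If rewards lie in $[0,R]$ and the clock has drift $y$, then
$$
\eta_{\tilde\rho}(\tilde\pi)-\eta\;\ge\;\mathcal F(\eta,G,D)+K-4Rpy\;\ge\;G+K-R(2x^2+4xy).
$$

**(b)** If rewards lie in $[-R,R]$ and the clock has drift $y\le1/2$, then
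$$
|\eta_{\tilde\rho}(\tilde\pi)-\eta_\rho(\tilde\pi)-K|\le R(4py+3y^2).
$$

**(c)** For the entropy clocks $\rho=\rho_\pi$ and $\tilde\rho=\rho_{\tilde\pi}$, condition (1) alone implies drift
$$
y=\frac{\alpha}{\log n}\,\log\Big(e+\frac{nT}{x}\Big). \tag{8}
$$

The proof is in Appendix A.3. Proposition 4.4 of Zeng et al. (2026) charges $8R\alpha/e$ for a refresh and applies to one gradient step. Theorem 4.6 applies to every policy in the trust region, and its refresh penalty is $O(\alpha^2\log(1/\alpha))$ as $\alpha\to0$. Both the correction and the logarithm are necessary.

**Proposition 4.7.** Let $n\ge4$ and $T\ge\max\{4,(\log_2n)/\kappa\}$. Let $y$ be given by (8), and suppose that $x,y\le1$. There are policies satisfying (1) with the entropy clock such that:

**(a)** for some terminal reward in $\{0,R\}$,
$$
L+K-\eta_{\rho_{\tilde\pi}}(\tilde\pi)\ge\frac Re\Big(\frac{x^2}5+\frac{xy}8\Big);
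$$

**(b)** for the constant terminal reward $R$,
$$
L-\eta_{\rho_{\tilde\pi}}(\tilde\pi)\ge\frac{Ry}{4e}.
$$

The proof is in Appendix A.3. In this range, the optimal penalty for the corrected surrogate is $\Theta(R(x^2+xy))$, uniformly in $\alpha$, $\gamma$, $n$ and $T$.

The dependence on length comes from Shannon entropy. For the Gini clock $\rho=1-\sum_a\pi(a|s)^2$, condition (1) gives $|\tilde\rho-\rho|\le2\delta\le2\alpha\rho$. Theorem 4.6 then holds with $y=2\alpha$ at every length.

### 4.4 Clock-Corrected Policy Optimization

Let $J(\pi)=\eta_{\rho_\pi}(\pi)$ be the return of a policy under its own entropy clock. This objective is the same at every iteration. For nonnegative rewards, it is a lower bound on the undiscounted return. Define
$$
A^{\rm clk}(s,a)=A(s,a)+\frac{\kappa}{\log n}\,V(s)\,\big(\log\pi(a|s)+\mathcal H(\pi(\cdot|s))\big).
$$

**Corollary 4.8.** Consider a finite token tree with terminal rewards in $[0,R]$, and let $\pi$ have full support. For every $\tilde\pi$ satisfying (1) with $\rho=\rho_\pi$, and with $y$ as in (8),
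$$
J(\tilde\pi)-J(\pi)\;\ge\;\sum_s\nu(s)\sum_a\tilde\pi(a|s)A^{\rm clk}(s,a)-\psi RD-4Rpy.
$$
Unless $\pi$ is a stationary point of $J$, the right-hand side is positive for some such $\alpha$ and $\tilde\pi$.

The proof is in Appendix A.3. These inequalities telescope over any number of updates. The correction favours lower entropy at valuable states, and we make no claim about its effect on exploration in practice.

## 5 Numerical Comparison

We report no training experiments. The table evaluates the penalties at $\gamma=0.999$ and $C=R=1$, with $D$ at its largest value $x$. A penalty can certify an update only if it is below the largest surrogate gain.

| $\alpha$ | Largest gain $x$ | Bound (2) | Theorem 4.1 | Theorem 4.2 |
|---|---|---|---|---|
| $10^{-4}$ | 0.100 | 0.040 | 0.036 | 0.017 |
| $10^{-3}$ | 1.00 | 4 | 2.00 | 0.75 |
| $10^{-2}$ | 9.995 | 400 | 36.4 | 9.912 |

For the refresh, take $n=150{,}000$ and $T=10^4$. The term $4py$ is about $7\times10^{-5}$ at $\alpha=10^{-4}$ and $9\times10^{-9}$ at $\alpha=10^{-6}$. The earlier term $8\alpha/e$, which applies to the uncorrected surrogate, is about $3\times10^{-4}$ and $3\times10^{-6}$ at these radii.

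## 6 Conclusion

We determined the optimal penalty in the information-time improvement theorem and the exact frontier for verifiable rewards. We also extended the theorem to a refreshed clock, with a penalty of optimal order. Like (2), our results assume exact advantages and a state-wise trust region, which clipping alone does not enforce. The optimality statements concern the quantities appearing in each bound, and further information, such as KL divergences, can give smaller penalties. The exact constant for the refreshed entropy clock under (1) remains open.

## A Mathematical Derivations

We repeatedly use the identities
$$
p=x(1-p),\qquad p(1+x)=x,\qquad 1-\psi=(1-p)^2,\qquad \psi x=p(x+p).
$$

### A.1 Proofs for the Optimal Penalty

Couple a $\pi$-trajectory and a $\tilde\pi$-trajectory from the same initial state. While they agree, draw their actions from a maximal coupling, and give them the same next state if the actions coincide. Let $\tau$ be the first time the actions differ, with $\tau=\infty$ if they never do. The states $s_0,\dots,s_\tau$, and hence $I_{\tau+1}$, are common to both trajectories.

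**Lemma A.1.** Under (1),
$$
\mathbb E\big[\mathbf 1\{\tau<\infty\}\Gamma_{\tau+1}\big]\le\min\{p,D\},\qquad \mathbb E\big[\mathbf 1\{\tau<\infty\}(1+I_{\tau+1})\Gamma_{\tau+1}\big]\le2p.
$$

*Proof.* The first expectation equals $\mathbb E\sum_t\mathbf 1\{\tau\ge t\}\delta(s_t)\Gamma_{t+1}$, which is at most $D$.

For the other two bounds, let $\phi(u)$ be $e^{-u}$ or $(1+u)e^{-u}$, and let $\Phi(u)=\int_u^\infty\phi$. In both cases $\phi$ is nonincreasing on $[0,\infty)$ and $\Phi\ge\phi$. Set $Z_t=p\Phi(I_t)$ if $\tau\ge t$ and $Z_t=\phi(I_{\tau+1})$ otherwise, keeping $Z_t$ constant after termination.

Suppose that $\tau\ge t$ and that $s_t$ is nonterminal. Write $u=I_t$ and $u'=I_{t+1}$. Condition (1) reads $\delta(s_t)\le x(u'-u)$. The conditional expectation of $Z_{t+1}$ is therefore
$$
\begin{aligned}
p\Phi(u')+\delta(s_t)\big(\phi(u')-p\Phi(u')\big)&\le p\Phi(u')+x(u'-u)(1-p)\phi(u')\\
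&=p\big(\Phi(u')+(u'-u)\phi(u')\big)\le p\Phi(u).
\end{aligned}
$$
So $Z$ is a nonnegative supermartingale. Fatou's lemma gives $\mathbb E[\mathbf 1\{\tau<\infty\}\phi(I_{\tau+1})]\le p\Phi(0)$, and $\Phi(0)$ equals $1$ or $2$. ∎

All extremal examples for the frozen clock use the following construction.

**Definition A.2 (Switch).** Let $\mathcal T_1,\mathcal T_2$ be finite token trees equipped with rewards, a clock and two policies. Their *switch* is a chain of $k$ states with zero reward and density $\varepsilon\le\min\{1,1/\alpha\}$. At each state of the chain, with $\delta=\alpha\varepsilon$,
$$
\pi=(1-\delta,\delta,0),\qquad\tilde\pi=(1-\delta,0,\delta).
$$
The first token continues along the chain, which ends in a terminal state with reward zero. The second and third tokens lead to copies of $\mathcal T_1$ and $\mathcal T_2$.

The switch satisfies (1) if both trees do. The discounted probability that $\pi$ enters $\mathcal T_1$ equals the discounted probability that $\tilde\pi$ enters $\mathcal T_2$. Both are
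$$
c=\sum_{j<k}\big(\gamma^\varepsilon(1-\delta)\big)^j\gamma^\varepsilon\delta\ \xrightarrow{k\to\infty}\ \frac{\delta}{e^{\kappa\varepsilon}-1+\delta}\ \xrightarrow{\varepsilon\to0}\ p. \tag{9}
$$

*Proof of Theorem 4.1.* Since $\sum_a\pi(a|s)A(s,a)=0$, we have $|\bar A(s)|\le C\min\{2\alpha\rho(s),1\}$. The function $\rho/(1-\gamma^\rho)$ is increasing and $1/(1-\gamma^\rho)$ is decreasing. Hence $\min\{2\alpha\rho,1\}/(1-\gamma^\rho)$ is maximized over $(0,1]$ at $\rho_*$. This gives
$$
|\bar A(s)|\le M(1-\theta(s)),\qquad M\le\frac{2C\alpha}{1-\gamma}.
$$
Since $\Gamma_t(1-\theta(s_t))=\Gamma_t-\Gamma_{t+1}$, every trajectory satisfies $\sum_{t\ge j}\Gamma_t|\bar A(s_t)|\le M\Gamma_j$.

By (3), $\eta_\rho(\tilde\pi)-L$ is the expected difference of $\sum_t\Gamma_t\bar A(s_t)$ between the coupled trajectories. The terms with $t\le\tau$ cancel. The difference is therefore at most $2M\mathbf 1\{\tau<\infty\}\Gamma_{\tau+1}$ in absolute value, and Lemma A.1 gives the upper bound.

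For sharpness, put $\theta_*=\gamma^{\rho_*}$ and $\delta_*=\alpha\rho_*\le1/2$. Let $\mathcal T_\pm$ be a binary tree of depth $j$ with density $\rho_*$. Its root has reward zero. Every first child has reward $C/\theta_*$, and every second child has reward $-C/\theta_*$. The unused third token ends the episode with reward zero. Let $\pi=(\frac12,\frac12,0)$ and $\tilde\pi=(\frac12\pm\delta_*,\frac12\mp\delta_*,0)$.

By backward induction, $V=r$ on these trees, so the advantages are $(C,-C,0)$. On every path through $\mathcal T_\pm$, the discounted sum of $\bar A$ is $\pm M(1-\theta_*^j)$.

Now take the switch of $\mathcal T_+$ and $\mathcal T_-$. Both roots have value zero, so $A=0$ on the chain. Consequently
$$
G=cM(1-\theta_*^j),\qquad \eta_\rho(\tilde\pi)-\eta_\rho(\pi)=-cM(1-\theta_*^j).
$$
By (9), their difference approaches $2Mp$. ∎

### A.2 Proofs for the Improvement Frontier

Scale the rewards so that $R=1$. Put $\lambda_-=1-p$ and $\lambda_+=1+p-p^2=1-p+\psi$. Let $\mathcal K$ be the convex set of vectors $z=(v,w,g,d)$ satisfying

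- **(K1)** $v,w,d\ge0$;
- **(K2)** $v\le p+(1-p)w$;
- **(K3)** $g\le d\le x(1-v)$;
- **(K4)** $g-\psi d\le\lambda(w-v)$ for both $\lambda\in\{\lambda_-,\lambda_+\}$.

The coordinates will be the old return, new return, surrogate gain and average divergence. Conditions (K1) and (K3) imply $v\le1$. The set contains $(r,r,0,0)$ for every $r\in[0,1]$. Define
$$
z_1*z_2=p\,\big(v_1,\ w_2,\ g_1+v_2-v_1,\ 1+d_1\big).
$$

**Lemma A.3.** If $z_1,z_2\in\mathcal K$, then $z_1*z_2\in\mathcal K$.

*Proof.* Condition (K1) is clear, and (K2) follows from $pv_1\le p$. For (K3), we have $g_1+v_2-v_1\le d_1+1$ and
$$
p(1+d_1)\le p(1+x-xv_1)=x(1-pv_1).
$$
After division by $p$, condition (K4) for $z_1*z_2$ reads
$$
\big[g_1-\psi d_1+(\lambda-1)v_1\big]+\big[v_2-\lambda w_2\big]\le\psi.
$$
By (K3) and $\lambda-1\le p(1-p)$, the first bracket is at most
$$
(1-p)^2x(1-v_1)+p(1-p)v_1=p(1-p).
$$
By (K2) and $\lambda\ge1-p$, the second bracket is at most $p$. The two bounds sum to $\psi$. ∎

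*Proof of Theorem 4.5.* Let $z(s)$ be the vector $(\eta_\rho(\pi),\eta_{\tilde\rho}(\tilde\pi),G',D')$ for the process started at $s$. We show that $z(s)\in\mathcal K$ by induction on the maximal remaining length. At a terminal state, $z(s)=(r(s),r(s),0,0)$.

At a nonterminal state, assign to each action $a$ the vector $\mathbb E[z(s')\mid s,a]$, and assign the zero vector to $\dagger$. All these vectors lie in $\mathcal K$.

Write $\Delta=\Delta(s)$ and $b=\min\{1-\theta(s),1-\tilde\theta(s)\}$. The common part $\min\{m_s,\tilde m_s\}$ has mass $b$ on $\dagger$ and mass $1-\Delta-b$ on the actions. Let $z_0$ be the average vector under the latter part. Let $z_1$ and $z_2$ be the averages under $(m_s-\tilde m_s)_+$ and $(\tilde m_s-m_s)_+$, each of which has mass $\Delta$. A part of mass zero is assigned the zero vector. Then $z_0,z_1,z_2\in\mathcal K$.

The coordinates $v,g,d$ propagate under $m_s$, and $w$ propagates under $\tilde m_s$. The state $s$ itself contributes $\Delta(v_2-v_1)$ to $g$ and $\Delta$ to $d$. Therefore
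$$
z(s)=(1-\Delta-b)\,z_0+\frac\Delta p\,(z_1*z_2). \tag{10}
$$
By (6), the two weights sum to $1-b+\Delta/x\le1$. Since $0\in\mathcal K$, Lemma A.3 gives $z(s)\in\mathcal K$.

Averaging over the initial state preserves membership in $\mathcal K$. The conclusions are (K3), (K4) and $w\ge0$. ∎

*Proof of Theorem 4.2.* When $\tilde\rho=\rho$, we have $\Delta=\theta\delta$, $G'=G$ and $D'=D$. With $h=\kappa\rho(s)$, condition (1) gives
$$
\theta\delta\le xhe^{-h}\le x(1-e^{-h}).
$$
This is (6), so the inequalities follow from Theorem 4.5.

For the converse, let $\mathcal Z$ be the closure of the set of root vectors of finite three-token trees with binary terminal rewards that satisfy (1). It contains $O=(0,0,0,0)$ and $E=(1,1,0,0)$.

By (10), the switch of trees with root vectors $z_1,z_2$ has root vector $(c/p)(z_1*z_2)$. Hence, by (9), $\mathcal Z$ is closed under $*$. It follows that $\mathcal Z$ contains:

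- $Y=E*O=(p,0,-p,p)$;
- $N=(0,0,0,x)$, the limit of iterating $z\mapsto z*O$ from $O$;
- $P_+=(0,p,x,x)$, the limit of iterating $z\mapsto z*E$ from $O$;
- $P_0=P_+*Y=(0,0,\psi x,x)$;
- $P_-=E*Y=(p,0,-p(1-p),p)$.

Choosing the prompt at random realizes convex combinations. It remains to write $(\eta,\eta+\mathcal F,G,D)$ as a convex combination of these points. In both cases below, $O$ receives weight $1-\eta-D/x\ge0$.

*Case $S\ge0$.* Here $\mathcal F=S/(1-p)$. Since $G\le D$, we have $\mathcal F\le(1-p)D$, so $\mathcal F/p\le D/x$. Give weight $\mathcal F/p$ to $P_+$, weight $D/x-\mathcal F/p$ to $P_0$, and weight $\eta$ to $E$. The weights sum to one. The combination has $v=\eta$, $w=\eta+\mathcal F$, $d=D$ and
$$
g=\psi D+(1-\psi)\,\frac{x\mathcal F}{p}=\psi D+(1-p)\mathcal F=G.
$$

*Case $S<0$.* Here $\mathcal F=-\ell$, where $\ell=\min\{-S/\lambda_+,\eta\}$. Since $G\ge0$, we have $\ell\le\psi D/\lambda_+\le D$. Give weight $\ell/p$ to $P_-$, weight $\eta-\ell$ to $E$, and weight $(D-\ell)/x$ to $(1-t)N+tP_0$, where $t\in[0,1]$. The weights sum to one because $1/p=1+1/x$. The combination has $v=\eta$, $w=\eta-\ell$, $d=D$ and
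$$
g=-(1-p)\ell+t\psi(D-\ell).
$$
At $t=0$ this is at most $0\le G$. At $t=1$ it equals $\psi D-\lambda_+\ell\ge G$. Some $t$ therefore gives $g=G$. ∎

*Proof of Proposition 4.3.* Take $R=1$ and keep the notation above, with $f=w-v$. The reward at the current state cancels in $f$ and in the advantage. Hence
$$
(f,g,d)(s)=\theta(1-\delta)\,(f_0,g_0,d_0)+\frac{\theta\delta}{p}\cdot p\,\big(w_2-v_1,\ g_1+v_2-v_1,\ 1+d_1\big).
$$
The weights sum to at most one, as in (10), and the vector is zero at terminal states.

Consider the convex set defined by $f\ge-p$, $g\le d\le x$ and $g-\psi d\le f$. It contains zero. If the successor vectors lie in this set, so does $p(w_2-v_1,\,g_1+v_2-v_1,\,1+d_1)$. Indeed, the first two conditions follow from $w_2-v_1\ge-1$, $v_2-v_1\le1$ and $p(1+x)=x$. The last follows from
$$
g_1-\psi d_1-f_2\le(1-p)^2x+p=\psi.
$$
Induction and averaging give $G-\psi D\le\eta_\rho(\tilde\pi)-\eta$. ∎

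*Other clocks.* The upper bounds in this subsection use only $\theta\delta\le x(1-\theta)$ when the clock is frozen. For $\rho\equiv1$, this holds with $x=\gamma\alpha/(1-\gamma)$. Taking $\varepsilon=1$ in (9) gives $c\to x/(1+x)$ for this same $x$, so the converse holds too.

For the entropy clock with $n\ge4$, split the continuing token of the switch into two equally likely tokens. The equation
$$
\delta=\frac{\alpha}{\log n}\,\mathcal H\Big(\frac{1-\delta}2,\frac{1-\delta}2,\delta\Big)
$$
has a solution in $(0,1)$ by the intermediate value theorem. Let $\varepsilon=\delta/\alpha\in(0,1]$ be the resulting density. Then (9) gives $c\to x'/(1+x')$, where $x'=\alpha\varepsilon/(e^{\kappa\varepsilon}-1)\in[\gamma x,x]$. Every nonterminal state in the converse construction belongs to a switch, so that construction applies with $x'$.

### A.3 Proofs for the Refreshed Clock

*Proof of Proposition 4.4.* We define a smooth curve of policies $\pi_t$.

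- The first token is $0$ with probability $a(t)=\frac12+\frac14\sin t$.
- After first token $0$ or $1$, the second token is $0$ with probability $\frac14-\frac18\cos t$ or $\frac14+\frac18\cos t$, respectively.
- The third token is $0$ with probability $q(t)$, and the reward is one exactly in that event.

Let $\theta_0(t),\theta_1(t)$ be the discounts at the two states of depth one. The difference $\theta_0-\theta_1$ has the sign of $\cos t$. Hence
$$
f(t)=\frac{a'(t)\,(\theta_0-\theta_1)}{a\theta_0+(1-a)\theta_1}
$$
is smooth, periodic and nonnegative, with mean $\bar f>0$.

Choose $q$ with $q'/q=\bar f/2-f$. Then $q(t)\to0$, so $q$ attains its maximum over $[0,\infty)$ at some $t_0$. Scale $q$ so that $q(t_0)=1-\epsilon$, and choose $t_1>t_0$ with $q(t_1)\le\epsilon$.

With the clock frozen at time $t$, the return of $\pi_u$ is a positive constant times
$$
q(u)\big[a(u)\theta_0(t)+(1-a(u))\theta_1(t)\big].
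$$
Its logarithmic derivative at $u=t$ is $q'/q+f=\bar f/2$.

On $[t_0,t_1]$, all densities and returns are bounded away from zero. Uniformly on this interval, a step of length $h$ therefore satisfies (1) with $\alpha=O(h)$ and has frozen gain at least $c_0h-O(h^2)$, for some $c_0>0$. By Theorem 4.1, the same lower bound holds for $G$. The penalty in (2) is $O(h^2)$, since $C\le1$. A sufficiently fine partition of $[t_0,t_1]$ gives the required sequence. ∎

*Proof of Theorem 4.6.* Let $r$ denote the terminal reward of a trajectory. Put $B=\tilde I-I$ and $X=re^{-I}B$. Under $\pi$, the conditional expectation of $re^{-I}$ given the history up to $s_t$ is $\Gamma_tV(s_t)$. Expanding $B$ as a sum over time therefore gives $K=-\mathbb E_\pi X$. Consequently,
$$
\eta_{\tilde\rho}(\tilde\pi)-\eta_\rho(\tilde\pi)-K=\mathbb E_{\tilde\pi}\big[re^{-I}(e^{-B}-1+B)\big]+\big(\mathbb E_\pi X-\mathbb E_{\tilde\pi}X\big). \tag{11}
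$$

By (7), $|X|\le Ry(1+I)e^{-I}$, and this bound is nonincreasing in $I$. The coupled trajectories have the same $X$ if $\tau=\infty$. Otherwise both have $I\ge I_{\tau+1}$. Lemma A.1 gives
$$
|\mathbb E_\pi X-\mathbb E_{\tilde\pi}X|\le2Ry\,\mathbb E\big[\mathbf 1\{\tau<\infty\}(1+I_{\tau+1})\Gamma_{\tau+1}\big]\le4Rpy.
$$

**(a)** Since $e^{-B}\ge1-B$ and $r\ge0$, the first term on the right of (11) is nonnegative. Adding (4) proves the first inequality. The second follows from $\mathcal F\ge G-\psi RD$, $D\le x$, $\psi\le2x$ and $p\le x$.

**(b)** We have $0\le e^{-B}-1+B\le B^2e^{|B|}/2$. With $u=1+I$ and $y\le1/2$,
$$
e^{-I}(e^{-B}-1+B)\le\tfrac12y^2u^2e^{1-u/2}\le\tfrac8e\,y^2\le3y^2.
$$
Substituting into (11) proves the claim.

**(c)** Let $h_2$ denote binary entropy. Fano's inequality applied to a maximal coupling (Zhang, 2007) gives
$$
|\mathcal H(\tilde\pi(\cdot|s))-\mathcal H(\pi(\cdot|s))|\le h_2(\delta)+\delta\log(n-1)\le\delta\log\frac{en}\delta.
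$$
For every $\varepsilon>0$, we have $\delta\log(e\varepsilon/\delta)\le\varepsilon$. Taking $\varepsilon=x/T$ bounds the entropy difference by $\delta\Lambda+x/T$, where $\Lambda=\log(e+nT/x)\ge1$.

A trajectory has at most $T$ actions, and (1) gives $\sum_t\delta(s_t)\le xI$. Hence
$$
|B|\le\frac{\kappa}{\log n}\,(xI\Lambda+x)\le\frac{\alpha\Lambda}{\log n}\,(1+I).\qquad∎
$$

*Proof of Proposition 4.7.* Use the complete token tree of depth $T$, with the same action distributions at every state. Let $\pi$ be supported on two tokens, with entropy $(\log n)/(\kappa T)\le\log2$. Then $\rho=1/(\kappa T)$ and $I=1$.

Put $\delta=x/T=\alpha\rho$, and let $\tilde\pi=(1-\delta)\pi+\delta U$, where $U$ is uniform on the other $n-2$ tokens. Condition (1) holds with equality. Moreover,
$$
\mathcal H(\tilde\pi)-\mathcal H(\pi)=h_2(\delta)+\delta\log(n-2)-\delta\,\mathcal H(\pi)\ge\delta\log\frac n{4\delta}.
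$$
Since $\zeta=nT/x\ge16$, we have $(\zeta/4)^3\ge e+\zeta$. The constant $B=\tilde I-I$ therefore satisfies
$$
B\ge\frac{\alpha}{\log n}\log\frac\zeta4\ge\frac y3,\qquad 1-e^{-B}\ge\frac{y/3}{1+y/3}\ge\frac y4.
$$

**(b)** For the constant reward, $G=0$ and $L=R/e$. The refreshed return is $Re^{-1-B}$, which proves the claim.

**(a)** Give reward $R$ exactly when one of the other $n-2$ tokens appears. Then $V=0$ at every state visited by $\pi$, so $\eta=K=0$. Each time step contributes $\delta R/e$ to $G$, so $L=Rx/e$.

The refreshed return is $Re^{-1-B}u$, where $u=1-(1-x/T)^T$. The Bonferroni inequalities, with $T\ge4$ and $x\le1$, give
$$
\frac x2\le u\le x-\frac38x^2+\frac16x^3\le x-\frac{x^2}5.
$$
Therefore
$$
L+K-\eta_{\rho_{\tilde\pi}}(\tilde\pi)=\frac Re\big[(x-u)+u(1-e^{-B})\big]\ge\frac Re\Big(\frac{x^2}5+\frac{xy}8\Big).\qquad∎
$$

*Proof of Corollary 4.8.* Let $G^{\rm clk}$ denote the double sum in the statement. At each state,
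$$
\mathcal H(\pi)-\mathcal H(\tilde\pi)=\sum_a\tilde\pi(a)\big(\log\pi(a)+\mathcal H(\pi)\big)+D_{\rm KL}(\tilde\pi\|\pi).
$$
It follows that
$$
G+K=G^{\rm clk}+\frac{\kappa}{\log n}\sum_s\nu(s)V(s)\,D_{\rm KL}\big(\tilde\pi(\cdot|s)\,\|\,\pi(\cdot|s)\big)\ge G^{\rm clk}.
$$
Theorem 4.6(a) and (c), together with $\mathcal F\ge S$, give the stated inequality.

Because the tree is finite and $\pi$ has full support, $\rho_\pi$ is bounded away from zero. A perturbation of size $t$ thus satisfies (1) with $\alpha=O(t)$, and its KL divergences are $O(t^2)$. Theorems 4.1 and 4.6(b) then show that $J(\tilde\pi)-J(\pi)=G^{\rm clk}+o(t)$. So $\pi$ is stationary if $\nu(s)A^{\rm clk}(s,a)$ vanishes identically.

Otherwise, take $\tilde\pi=\pi\,(1+tA^{\rm clk})$. This is a policy for small $t>0$, because $\sum_a\pi(a|s)A^{\rm clk}(s,a)=0$. Its gain is
$$
G^{\rm clk}=t\sum_s\nu(s)\sum_a\pi(a|s)A^{\rm clk}(s,a)^2,
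$$
a positive multiple of $t$. The penalty is $O(t^2\log(1/t))$, so the bound is positive for small $t$. ∎
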